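# Distributional Unlearning for Ideal Next-Token Learners: Counting the Targets That Must Go

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning asks how few training samples must be deleted for a retrained model to forget an unwanted distribution and preserve a retained one. We answer this question for autoregressive models, where a sample is a next-token target and deletion is loss masking. The learner is the population minimizer of the edited log-loss, and the deletion rule knows the next-token probabilities of both distributions. Forgetting means that, after any prompt in a given set, no continuation is more than $e^k$ times as likely as under full retraining.

For arbitrary distributions on documents of length $T$, assuming only that the retained one has full support, the optimal budget is a count of disjoint windows with high likelihood ratio. This holds up to a factor $1+\delta$ in the budget and a shift of $\log T+O_\delta(1)$ in $k$, and the term $\log T$ is sharp. In particular, without prompts, slightly more than one deleted target per unwanted document gives the removal divergence of full retraining up to a logarithmic term, with negligible harm to retained loss.

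For Markov sources with positive transitions and $\log T\ll k\ll T$, we obtain exact asymptotic budgets per unwanted document: $1$ without prompts, $\log_2(T/k)$ if in addition retained documents cannot be touched, and $\kappa T/k$ against all prompts, where $\kappa$ is the relative entropy rate. For learners with context length $\ell$, reducing leakage to any fixed rate in $(0,\kappa)$ costs asymptotically one target per $\ell$ unwanted tokens.

## 1. Introduction

To a language model, one document is thousands of training examples. A curator who must remove a domain, such as a copyrighted archive or a hazardous topic, can therefore drop individual next-token targets from the loss and keep the rest. Filtering tokens already outperforms filtering documents in experiments (Rathi & Radford, 2026).

Allouah, Guerraoui and Koyejo (2025; 2026) introduced *distributional unlearning* to ask how small a deletion can be. They require the edited distribution to be far from an unwanted distribution $p_1$ and close to a retained distribution $p_2$, and they compare selective and random removal for Gaussians. Later work recasts the criterion as hypothesis testing (Pandey & Kulkarni, 2026) and studies density-ratio thresholding without parametric assumptions (Mohanty et al., 2026). These analyses treat a sample as an indivisible point.

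Next-token learners behave differently. They multiply conditional probabilities, so suppressing one token suppresses every string that passes through it. They also renormalize at each position. The probability taken from a suppressed token moves to its alternatives, which may be paraphrases from the same domain, and this gain compounds along the text. A useful rule must therefore also control where the displaced probability goes. This leads to our question:

*Which next-token targets, and how many, must be deleted so that no text is much more likely under the retrained model than it would be had the unwanted domain been removed entirely?*

We show that, given $\log T+O(1)$ nats of slack, controlling the displaced probability is almost free. What remains is an interval-hitting problem with an explicit solution.

**Contributions.** The results below concern the population log-loss minimizer and a retained distribution of full support.

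- *Optimal budget for every instance:* We give matching upper and lower bounds for arbitrary $p_1,p_2$ and any set of prompts, up to that slack (Theorem 1). The rule makes one pass over each document. The coefficient of $\log T$ in the slack cannot be lowered (Theorem 2).
- *One target per document:* Without prompts, about one deletion per unwanted document reaches removal divergence $\mathrm{KL}(p_1\|p_2)$ up to a logarithmic term (Corollary 1). Full removal costs $T$ deletions per document.
- *Exact laws:* For Markov sources with positive transitions, we find the leading constant under arbitrary prompts, under deletion from unwanted documents only, and under finite context (Theorems 3–5).
- *A limit of divergence certificates:* The removal criterion can hold at nearly full strength while almost every next-token prediction on the unwanted domain barely moves (Section 3.2).

## 2. Token-Level Unlearning: Definition and Implications

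Documents are strings in $V^T$, where $V$ is finite and $|V|,T\ge2$. The corpus follows
$$P=\pi p_1+(1-\pi)p_2,\qquad \pi\in(0,1).$$
The distribution $p_1$ is arbitrary, and $p_{\min}:=\min_x p_2(x)>0$. We write $P(u)$ for the probability of a prefix $u$, and $P(v\mid u)$ for that of a continuation $v$. All theorems are proved in Appendix C.

**Rules and learners.** A *rule* keeps the target $y$ in context $u$ with probability $w(u,y)$. A deleted target stays visible as context for later positions. The *budget* is the expected number of deletions per document,
$$B=\mathbb E_{X\sim P}\sum_{t=1}^T\bigl(1-w(X_{<t},X_t)\bigr).$$
We call $B/\pi$ the budget *per unwanted document*. It counts all deletions, including any in retained documents. The minimizer of the edited population log-loss is $q(y\mid u)\propto w(u,y)P(y\mid u)$. In particular,
$$q(y\mid u)\ge w(u,y)P(y\mid u).\tag{1}$$
A procedure that also inspects source labels or later tokens affects this learner only through its conditional keep probabilities $w$. Our lower bounds therefore cover such procedures.

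Conversely, any model $q$ is the minimizer for the rule
$$w(u,y)=(1-d(u))\frac{q(y\mid u)}{P(y\mid u)},\qquad d(u):=1-\Bigl(\max_y\frac{q(y\mid u)}{P(y\mid u)}\Bigr)^{-1}.\tag{2}$$
Its budget is $\sum_uP(u)d(u)$. We call $d(u)$ the *cost* of $u$.

**Definition 1** ($k$-Forgetting). *Let $\mathcal U$ be a set of prefixes, called prompts. A model $q$ is $k$-forgetting on $\mathcal U$ if*
$$q(v\mid u)\le e^k\,p_2(v\mid u)\qquad\text{for all }u\in\mathcal U\text{ and all continuations }v.$$
*We write $\mathrm{OPT}(k)$ for the infimum of the budgets of rules that produce such a model.*

This is near access-freeness (Vyas et al., 2023) relative to the fully retrained model $p_2$. In the *unprompted* case $\mathcal U=\{\emptyset\}$, it is equivalent to
$$\mathrm{KL}(\nu\|q)\ge\mathrm{KL}(\nu\|p_2)-k\qquad\text{for every distribution }\nu.\tag{3}$$
Recall that $(\alpha,\varepsilon)$-distributional unlearning requires $\mathrm{KL}(p_1\|q)\ge\alpha$ and $\mathrm{KL}(p_2\|q)\le\varepsilon$. Thus (3) gives removal for $p_1$ and all its sub-populations at once. The uniformity matters: $\mathrm{KL}(p_1\|q)$ alone becomes infinite as soon as one unwanted document is made impossible.

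**Revealing windows.** A nonempty window of positions $(i,j]$ in a document $x$ is *$k$-revealing* if $x_{\le i}\in\mathcal U$ and
$$\sum_{t=i+1}^j\log\frac{P(x_t\mid x_{<t})}{p_2(x_t\mid x_{<t})}\ge k.$$
Let $N_k(x)$ be the largest number of disjoint $k$-revealing windows in $x$, and let $N_k:=\mathbb E_PN_k(X)$. When every prefix is a prompt, $N_k(x)$ is the number of alarms raised by Page's (1954) CUSUM detector with threshold $k$, restarted after each alarm.

## 3. Algorithm and Deletion Complexity

### 3.1. Optimal Removal

The rule follows $P$ while the likelihood ratio to $p_2$ is small, and blocks tokens that would make it large. If the ratio grows anyway, the rule funnels the model into a narrow set of continuations, and from there it follows $p_2$ exactly. Following $p_2$ is expensive for each document affected, but very few training documents enter that set.

At a prefix $u$, abbreviate $P(y)=P(y\mid u)$ and $b(y)=p_2(y\mid u)$.

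**Algorithm (Watch-and-Funnel Removal).** Given $k\ge0$ and $\delta\in(0,1]$, set $K=e^k$, $A=1+3/\delta$ and $\gamma=\delta/(51T)$. Build a model $q^\circ$ down the prefix tree, tracking
$$R(u):=\max\Bigl\{\frac{q^\circ(v\mid u')}{p_2(v\mid u')}:\ u=u'v,\ u'\in\mathcal U\Bigr\},\qquad\max\emptyset:=0.$$
The root is in watch mode.

1. *Watch.* Let $H=\{y:R(u)P(y)\ge2AK\,b(y)\}$ be the blocked tokens, $G=V\setminus H$ and $z=P(G)$. Set $q^\circ(\cdot\mid u)=P(\cdot\mid G)$ if $z>1/A$, and $q^\circ(\cdot\mid u)=b(\cdot\mid G)$ otherwise. For $y\in G$, the child $uy$ stays in watch mode if $R(uy)<AK$. Otherwise it enters funnel mode with load $\gamma$.
2. *Funnel, with load $\varphi$.* If $\varphi>1/4$, treat $u$ as clean. Otherwise sort the tokens by increasing $P(y)/b(y)$. Let $y_*$ be the first token at which the cumulative $b$-mass reaches $2\varphi$, let $F$ be the set of earlier tokens, and let $f=b(F)$. Set
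$$q^\circ(\cdot\mid u)=\theta\,b(\cdot\mid F)+(1-\theta)\mathbf 1_{y_*},\qquad
\theta=\begin{cases}1&f\ge\varphi,\\ f/\varphi&\frac1{T+1}\le f<\varphi,\\0&\text{otherwise.}\end{cases}$$
If $\theta>0$, the children in $F$ are clean. If $\theta<1$, the child $uy_*$ is in funnel mode with load $\max\{\gamma,(1-\theta)\varphi/b(y_*)\}$.
3. *Clean.* Set $q^\circ(\cdot\mid u)=b$. All children are clean.
4. *Restart.* Every child $uy$ with $q^\circ(y\mid u)=0$ is in watch mode.
5. *Output.* Let $\eta=p_{\min}/T$ and $q(\cdot\mid u)=(1-\eta)q^\circ(\cdot\mid u)+\eta P(\cdot\mid u)$. Delete according to (2).

Editing a document visits only its own prefixes. Each position needs the two next-token distributions and $O(|V|\log|V|)$ operations.

**Theorem 1** (Optimal Budget). *Let $p_1$ and $\mathcal U$ be arbitrary, let $p_2$ have full support, and let $k\ge0$.*

*(i) For every $s>0$, we have $\mathrm{OPT}(k)\ge(1-e^{-s})N_{k+s}$.*

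*(ii) For every $\delta\in(0,1]$, the algorithm has budget at most $(1+\delta)N_k$. Its model $q$ is $\bigl(k+\log(T/\delta^3)+8\bigr)$-forgetting on $\mathcal U$ and satisfies*
$$\mathrm{KL}(p_2\|q)\le\mathrm{KL}(p_2\|P)+T^2e^{-k}\log(T/p_{\min}).$$

Part (i) says that each sufficiently revealing window needs about one deletion. Part (ii) says that one is enough, despite renormalization. Neither the budget factor nor the slack depends on the vocabulary, on $p_{\min}$, or on the dependence between tokens.

**Theorem 2** (Sharpness of the Slack). *Let $k\ge1$, $s\ge0$ and $T\ge400e^s+1$. There is an unprompted instance with $|V|=2$ and $\pi=1/2$ such that*
$$N_k\le15\sqrt{e^s/(T-1)}\qquad\text{and}\qquad\mathrm{OPT}(k+s)\ge1/4.$$

So a slack of $\log T+\omega(1)$ always allows budget $(1+o(1))N_k$. With slack $\log T-\omega(1)$, no constant multiple of $N_k$ suffices in general.

### 3.2. One Target per Document

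Let $O(u)=\pi p_1(u)/((1-\pi)p_2(u))$ be the posterior odds of the unwanted domain.

**Corollary 1.** *Let $p_1$ be arbitrary, let $p_2$ have full support, and let $\delta\in(0,1]$ and $0\le t<T$. Some rule deletes at most $t+1+3\delta$ targets per unwanted document and is $k_*$-forgetting without prompts, where*
$$k_*=\log\frac{T^3\log(T/p_{\min})}{\pi\delta^4}+8.$$
*It achieves $(\alpha,\varepsilon)$-distributional unlearning with*
$$\alpha=\mathrm{KL}(p_1\|p_2)-k_*,\qquad\varepsilon=\mathbb E_{p_2}\log\bigl(1+O(X_{\le t})\bigr)+\delta.$$
*For $t=0$, its retained loss also exceeds that of the unedited model by at most $\delta$.*

The divergence $\mathrm{KL}(p_1\|p_2)$ can grow linearly in $T$. For fixed $\pi,\delta$ and retained token probabilities bounded below, $k_*$ is only $O(\log T)$.

The corollary also shows what a divergence certificate does not establish. By (1), the total variation distance between $q(\cdot\mid u)$ and $P(\cdot\mid u)$ is at most the deletion probability at $u$. Since $P\ge\pi p_1$, the rule with $t=0$ satisfies
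$$\mathbb E_{X\sim p_1}\sum_{j=1}^T\mathrm{TV}\bigl(q(\cdot\mid X_{<j}),P(\cdot\mid X_{<j})\bigr)\le1+3\delta.$$
The model's loss on every document is at least that of full retraining minus $k_*$. Yet along an unwanted document, its $T$ predictions change by about one unit of total variation in all. Resisting prompts costs more, as we now quantify.

## 4. Exact Budgets for Markov Sources

In this section $\pi$ is fixed, and $p_1,p_2$ are fixed stationary Markov chains with distinct transition matrices whose entries are at least $\beta>0$. Let $\kappa>0$ be the relative entropy rate of $p_1$ with respect to $p_2$. Constants may depend on these data. For such sources, Corollary 1 reaches any small $\varepsilon$ with $t=O(\log(1/\varepsilon))$.

| What may be deleted | Prompts | Targets per unwanted document |
|---|---|---|
| Whole documents | none | $T$ |
| Any target (Thm. 3) | none | $1$ |
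| Targets of unwanted documents (Thm. 4) | none | $\log_2(T/k)$ |
| Any target (Thm. 3) | all | $\kappa T/k$ |

*Table 1. Optimal budgets for these sources when $\log T\ll k\ll T$, up to a factor $1+o(1)$.*

### 4.1. Arbitrary Prompts

**Theorem 3** (Prompts). *For the sources above, let $k/\log T\to\infty$ and $k/T\to0$. Without prompts, $\mathrm{OPT}(k)=(1+o(1))\pi$. When every prefix is a prompt,*
$$\mathrm{OPT}(k)=(1+o(1))\,\pi\kappa T/k.$$
*Both budgets are attained with an $o(1)$ increase in retained loss per document.*

Against all prompts, the budget per unwanted document times the permitted leakage is thus asymptotic to $\mathrm{KL}(p_1\|p_2)$.

### 4.2. Deleting Only from Unwanted Documents

Allouah et al. leave the retained samples intact. Under this restriction, a token's probability cannot be pushed below the share that retained documents contribute. That share shrinks as the prefix becomes more characteristic of $p_1$, so each deletion can do as much as all earlier ones together.

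**Theorem 4** (Restricted Removal). *For the sources above there is a constant $C$ with the following property. If $k\ge C\log T$ and $k/T\to0$, then the least budget for unprompted $k$-forgetting, among rules that delete only from unwanted documents, is*
$$(1+o(1))\,\pi\log_2(T/k).$$
*It is attained with an $o(1)$ increase in retained loss per document.*

### 4.3. Finite Context

Consider now a learner that sees only the last $\ell$ tokens and pools all positions. Training pairs $(u,y)\in V^\ell\times V$ follow the stationary law $P$. A rule deletes the fraction $\mathbb E_P[1-w(u,y)]$ and produces $q(y\mid u)\propto w(u,y)P(y\mid u)$. Such a model can generate indefinitely, so we measure its *leakage rate*
$$\limsup_{n\to\infty}\frac1n\max_{u\in V^\ell,\;v\in V^n}\log\frac{q(v\mid u)}{p_2(v\mid u)}.$$

**Theorem 5** (One Target per Context Window). *For the sources above, fix $r\in(0,\kappa)$. As $\ell\to\infty$, the least deletion fraction giving leakage rate at most $r$ is*
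$$(1+o(1))\,\pi/\ell.$$
*This fraction already suffices for leakage rate $O(\log\ell/\ell)$, with an $O(\ell^{-3})$ increase in retained loss per token.*

The lower bound arises because the model can join overlapping fragments into a loop. It is a distributional counterpart of the observation that models reassemble removed text from overlaps (Liu et al., 2025).

## 5. Conclusion and Discussion

For ideal next-token learners, the cost of distributional unlearning is the number of disjoint revealing windows, up to a sharp logarithmic slack. Depending on the prompts that must be resisted, the same domain can cost one target per document or nearly a linear number.

The guarantees bound generation probabilities. They do not address fine-tuning attacks, or representations learned from masked tokens that remain in context. Appendix B extends the unprompted removal guarantee to estimated distributions and approximate learners. We do not prove the analogous statement for arbitrary prompts, and we have not tested whether neural networks fit these edits accurately.

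## A. Related Work

**Distributional unlearning.** The minimal-deletion question is due to Allouah et al. (2025; 2026), whose downstream guarantee also concerns the population log-loss minimizer. Mohanty et al. (2026) apply it to language by ranking whole texts in an embedding space. Jha et al. (2026) study how to curate the forget set for a language model. We study a different unit of deletion, for which the learner renormalizes separately in every context.

**Token-level filtering.** Our deletion operation is the loss masking used by Rathi & Radford (2026) to remove capabilities and by Hans et al. (2024) to reduce memorization. Those studies are empirical. We know of no earlier matching bounds on the number of targets that must be masked to achieve Definition 1.

**Control at decoding time.** Vyas et al. (2023) and He et al. (2026) obtain near access-freeness by combining models during generation. He et al. track a running divergence budget, and one of their baselines switches to the safe model when it is spent, as our clean mode does. Ippolito et al. (2023) show that blocking tokens can simply redirect generation to near copies. The funnel resolves this difficulty at a cost measured under the training distribution.

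**Hitting sets of strings.** Theorem 5 borrows two combinatorial ideas. Counting cycles in the de Bruijn graph is the standard lower bound for decycling sets and sampling schemes (Mykkeltveit, 1972; Kille et al., 2025). Marking a word by the location of its least substring comes from winnowing and syncmers (Schleimer et al., 2003; Edgar, 2021).

## B. Implications for Imperfect Learners

**Proposition 1.** *Let $\mathrm{TV}(p_i,\hat p_i)\le\xi$ for $i=1,2$, where $\hat p_2$ has full support, and let $\hat P=\pi\hat p_1+(1-\pi)\hat p_2$. Let $\hat q\le e^k\hat p_2$ be a model, and compute $w$ from $(\hat q,\hat P)$ by (2). Apply $w$ to the true corpus. Its budget differs from the estimated budget by at most $T\xi$. Every model $\tilde q$ with excess edited log-loss at most $\Delta$ per document satisfies*
$$\tilde q(E)\le e^kp_2(E)+\frac{e^k}{1-\pi}\bigl(3T\xi+\sqrt{T\Delta}\bigr)\qquad\text{for all }E\subseteq V^T.$$

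For $k=O(\log T)$, inverse-polynomial accuracy therefore suffices, whatever the model class.

*Proof.* The number of deletions in a document lies in $[0,T]$, which gives the budget claim.

Put $\mu(u,y)=P(uy)w(u,y)$ and $\hat\mu(u,y)=\hat P(uy)w(u,y)$, with marginals $\mu(u)$ and $\hat\mu(u)$. Then $\|\mu-\hat\mu\|_1\le2T\xi$. For each $u$, some $y$ has $w(u,y)=1$, and for this $y$,
$$\frac{\hat q(u)}{\hat\mu(u)}=\frac{\hat q(uy)}{\hat P(uy)}\le\frac{e^k}{1-\pi}.$$
The excess loss is $\sum_u\mu(u)\mathrm{KL}(\mu(\cdot\mid u)\|\tilde q(\cdot\mid u))$, and $\sum_u\mu(u)\le T$. The triangle, Pinsker and Cauchy–Schwarz inequalities give
$$\sum_u\hat\mu(u)\,\|\hat q(\cdot\mid u)-\tilde q(\cdot\mid u)\|_1\le2\|\mu-\hat\mu\|_1+\sqrt{2T\Delta}.$$
Coupling the models token by token yields
$$\mathrm{TV}(\hat q,\tilde q)\le\sum_u\hat q(u)\mathrm{TV}\bigl(\hat q(\cdot\mid u),\tilde q(\cdot\mid u)\bigr)\le\frac{e^k}{1-\pi}\bigl(2T\xi+\sqrt{T\Delta/2}\bigr).$$
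Finally, $\hat q(E)\le e^k(p_2(E)+\xi)$. ∎

## C. Proofs

We repeatedly use Ville's inequality: a nonnegative martingale started at $1$ reaches $a$ with probability at most $1/a$. Under $p_2$, the likelihood ratio of any model to $p_2$, started at any fixed position, is such a martingale.

### C.1. Optimal Budget

*Proof of Theorem 1(i).* Take a $(k+s)$-revealing window, and let $w_t$ be its keep probabilities. By (1) and Definition 1, $\prod_tw_t\le e^{-s}$. Hence
$$\sum_t(1-w_t)\ge1-\prod_tw_t\ge1-e^{-s}.\tag{4}$$
Sum over disjoint windows and take expectations. ∎

For part (ii), split each document into *rounds*. A round ends after a token with $q^\circ=0$, or at the end of the document. It starts in watch mode and enters funnel mode at most once.

At the start of a round $R\le1$, so every watch node has $R<AK$. It follows that
$$b(H)\le\frac{R(u)}{2AK}<\frac12,\tag{5}$$
and step 1 is well defined. In step 2, $\theta<1$ implies $b(y_*)\ge2\varphi-f>\varphi$, so all loads lie in $[\gamma,1]$. In the next two lemmas, documents follow $P$ and costs are those of $q^\circ$.

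**Lemma 1** (Funnel). *If $u$ is in funnel or clean mode, then $q^\circ(v\mid u)\le p_2(v\mid u)/\gamma$ for every $v$. The expected cost from entering funnel mode to the end of the round is at most $1+17T\gamma$.*

*Proof.* Give clean children load $1$. In step 2 with $\varphi\le1/4$, the quantity $\varphi\,q^\circ(y\mid u)/b(y)$ is at most the load of $uy$ whenever $q^\circ(y\mid u)>0$. For $y\in F$ this is $\varphi\theta/f\le1$, and for $y_*$ it holds by definition. Clean steps have ratio $1$. Telescoping proves the first claim.

Let $W$ be the expected remaining cost of the round at a funnel node with load $\varphi$ and $j\le T$ tokens left. We prove by induction on $j$ that
$$W\le1+c_jT\varphi,\qquad c_j:=6(1+1/T)^j<17.$$
The case $j=0$ is trivial. If $\varphi>1/4$, then $W\le T\le4T\varphi$. Otherwise, the ordering of the tokens gives
$$P(F)\le f<2\varphi,\qquad\frac{P(y_*)}{b(y_*)}\le\frac{1-P(F)}{1-f}\le\frac1{1-f}.$$
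Write $c=c_{j-1}$. There are three cases.

- If $\theta=1$, then $W\le1+TP(F)\le1+2T\varphi$.
- If $\theta=0$, the node costs $1-P(y_*)$, the next load is $\varphi/b(y_*)$, and $f<1/(T+1)$. Therefore
$$W\le1-P(y_*)+P(y_*)\Bigl(1+\frac{cT\varphi}{b(y_*)}\Bigr)\le1+\frac{cT\varphi}{1-f}\le1+c_jT\varphi.$$
- If $0<\theta<1$, the next load is at most $\gamma+(1-\theta)\varphi/b(y_*)$. Since $cT\gamma\le1$,
$$W\le1+(T-1)f+2+cT\varphi\,\frac{1-\theta}{1-f}.$$
Here $2\le2(T+1)f$, so $(T-1)f+2\le4Tf=4T\theta\varphi$. Also $f\le\theta/4$, so $(1-\theta)/(1-f)\le1-3\theta/4$. As $c\ge6$,
$$W\le1+cT\varphi+\theta T\varphi\,(4-3c/4)\le1+cT\varphi.$$

Taking $\varphi=\gamma$ finishes the proof. ∎

Say that a round *fires* if it reads a blocked token at a watch node or enters funnel mode.

**Lemma 2** (Number of Firings). *The expected number of rounds that fire is at most $\frac A{A-1}N_k$.*

*Proof.* Call a round *certified* if its positions contain a $k$-revealing window. A document $x$ has at most $N_k(x)$ certified rounds.

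Within a round, let $Z$ be the running product of $z$ over the watch nodes at which an unblocked token has been read. Call the round *lucky* if $Z\le1/A$ at some time.

Suppose a round fires without having become lucky. Every watch node passed so far has $z>1/A$, so $q^\circ=P/z$ on the token read there. Thus $q^\circ\le AP$ on every stretch of those tokens. Firing means $R(u)\ge AK$ at a funnel entry, or $R(u)P(y)/b(y)\ge2AK$ at a blocked token. The prompt attaining $R(u)$ lies in the current round, because earlier prompts give ratio zero. Dividing by $A$ exhibits a $k$-revealing window, so the round is certified.

It remains to count lucky rounds. Condition on the start of a round, and let $E$ be the event that it reads a blocked token at a watch node before becoming lucky. Consider the process that equals $1/Z$ until a blocked token is read, and $0$ afterwards. Freeze it when the round becomes lucky, enters funnel mode, or ends. At each step it is multiplied by $1/z$ with probability $z$ and by $0$ otherwise. It is therefore a martingale started at $1$.

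Its final value is $0$ on $E$, at least $A$ on lucky rounds, and at least $1$ otherwise. Hence
$$1\ge1-\Pr(E)+(A-1)\Pr(\text{lucky}).$$
Rounds in $E$ are certified, so $\Pr(\text{lucky})\le\Pr(\text{certified})/(A-1)$. Every round that fires is certified or lucky. Summing over rounds proves the lemma. ∎

*Proof of Theorem 1(ii).*

**Budget bound.** A watch node costs $1-z$ if $z>1/A$, and at most $1\le\frac A{A-1}(1-z)$ otherwise. Since $1-z$ is the probability of a blocked token, the expected watch cost is at most $1+\delta/3$ times the expected number of blocked tokens. By Lemma 1, each funnel entry costs at most $1+\delta/3$ in expectation. By Lemma 2, the total is at most
$$(1+\delta/3)^2N_k\le(1+\delta)N_k.$$
Mixing with $P$ in step 5 cannot increase $\max_yq(y\mid u)/P(y\mid u)$, so it cannot increase any cost.

**Removal bound.** By step 1 and (5), every child of a watch node has $R\le2A^2K$. Lemma 1 then gives, at every node,
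$$R\le2A^2K/\gamma\le1632\,KT/\delta^3.$$
Coupling $q$ and $q^\circ$ token by token shows that
$$q(v\mid u)\le q^\circ(v\mid u)+T\eta\le q^\circ(v\mid u)+p_2(v\mid u).$$
Since $1633<e^8$, the claimed level follows.

**Preservation bound.** By the chain rule,
$$\mathrm{KL}(p_2\|q)-\mathrm{KL}(p_2\|P)=\sum_up_2(u)\sum_yb(y)\log\frac{P(y)}{q(y\mid u)}.$$
Each logarithm is at most $\log(1/\eta)$. Where $q^\circ>0$, concavity also bounds it by $(1-\eta)\log(P/q^\circ)$. Clean nodes therefore contribute at most zero.

The tokens in $G$ at a watch node also contribute at most zero. In the first case of step 1, $q^\circ\ge P$ on $G$. In the second, Jensen's inequality gives
$$\sum_{y\in G}b(y)\log\frac{P(y)}{b(y\mid G)}\le b(G)\log P(G)\le0.$$

Only blocked tokens and funnel nodes remain. Use (5) and bound the maximum in $R$ by a sum:
$$\sum_{u\text{ watch}}p_2(u)b(H)\le\frac1{2AK}\sum_{|u'v|<T}p_2(u')\,q^\circ(v\mid u')\le\frac{T^2}{2AK}.$$
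By Ville's inequality at each starting position, a document from $p_2$ enters funnel mode with probability at most $T/(AK)$. Thus $\sum_{u\text{ funnel}}p_2(u)\le T^2/(AK)$. Since $A\ge4$, the total increase is at most $T^2e^{-k}\log(1/\eta)$. ∎

### C.2. Sharpness of the Slack

*Proof of Theorem 2.* Let $V=\{0,1\}$, $K=e^k$, $n=T-1$ and $\zeta=5\sqrt{e^s/n}\le1/4$. Let $\tau$ be the position of the first $1$, with $\tau=\infty$ if there is none. Under both sources the bits after $\tau$ are uniform. For $2\le t\le T$, set
$$p_1(\tau=t)=\frac{1-\zeta}n,\quad p_1(\tau=\infty)=\zeta,\qquad p_2(\tau=t)=\frac1{Kn},\quad p_2(\tau=\infty)=\frac{\zeta}{8Ke^s}.$$
The remaining mass of $p_2$ is on $\tau=1$. For $t\ge1$ and $r=(T-t)/n$,
$$p_1(0^t)=\zeta+(1-\zeta)r\ge\max\{r,\zeta\},\qquad r<Kp_2(0^t)\le r+\zeta/8.$$

**Few revealing windows.** Every prefix containing a $1$ has $P/p_2\le\frac12+\frac K2<K$. If $r\ge2\zeta$, the prefix $0^t$ has $P/p_2<\frac12+\frac{3K}4\le K$. A document with a revealing window must therefore reach the first prefix $0^t$ with $r<2\zeta$. That prefix has probability at most $3\zeta$ under each source, so $N_k\le3\zeta$.

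**Many deletions.** Take any $(k+s)$-forgetting rule. Let $m_t=P(0^t)\ge\zeta/2$ and $g_t=q(0^t)/m_t$. Let $d_t$ be the deletion probability in context $0^{t-1}$, so that $B\ge\sum_tm_{t-1}d_t$. Forgetting gives $g_T\le1/4$, and $g_t\le3e^s$ for all $t\ge1$.

If $d_1>1/4$, we are done. Otherwise (1) gives $q(0)\ge m_1-d_1$. Since $m_1\ge1/2$, we get $g_1\ge1/2$.

For $t\ge2$,
$$m_t(g_{t-1}-g_t)=q(\tau=t)-g_{t-1}P(\tau=t)\le6e^sd_t/n.$$
Indeed, if $d_t\le1/2$, use $q(\tau=t)\le g_{t-1}P(\tau=t)/(1-d_t)$ and $P(\tau=t)\le1/n$. If $d_t>1/2$, use $q(\tau=t)\le Ke^sp_2(\tau=t)=e^s/n$. Dividing by $m_t$ and summing,
$$\frac14\le g_1-g_T\le\frac{24e^s}{n\zeta^2}\sum_{t\ge2}m_{t-1}d_t\le\frac{24}{25}B.\qquad∎$$

### C.3. One Target per Document

*Proof of Corollary 1.* Apply Theorem 1(ii) with $\mathcal U=V^t$ and $e^k=T^2\log(T/p_{\min})/(\pi\delta)$. All revealing windows start at the same position, so $N_k(x)\le1$. Ville's inequality under $p_2$ gives $N_k\le\pi+e^{-k}\le\pi(1+\delta)$. The budget is thus at most $\pi(1+3\delta)$, and retained loss rises by at most $\delta$.

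The algorithm does not edit the first $t$ positions, because $R=0$ there. Delete all targets of unwanted documents at these positions, at extra cost $\pi t$. The first $t$ conditionals become those of $p_2$. Hence $q\le e^{k_*}p_2$, and (3) gives $\alpha$. By the chain rule,
$$\mathrm{KL}(p_2\|q)\le\mathbb E_{p_2}\mathrm{KL}\bigl(p_2(\cdot\mid X_{\le t})\,\|\,P(\cdot\mid X_{\le t})\bigr)+\delta,$$
where the conditional laws are those of the whole continuation. The inequality $P(v\mid u)\ge p_2(v\mid u)/(1+O(u))$ gives $\varepsilon$. ∎

### C.4. Markov Sources and Prompts

Let $M_1,M_2$ be the transition matrices. The matrix with entries $\sqrt{M_1(x,y)M_2(x,y)}$ is positive, has row sums at most $1$, and has some row sum below $1$. Its spectral radius is therefore below $1$, and
$$\sum_{x\in V^m}\sqrt{p_1(x)p_2(x)}\le Ce^{-cm}.\tag{6}$$
Together with $\log(1+O)\le\sqrt O$, this justifies the choice $t=O(\log(1/\varepsilon))$ in Section 4, with $\delta=\varepsilon/2$.

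*Proof of Theorem 3.* Let $L_j=p_1(X_{\le j})/p_2(X_{\le j})$. The log-ratio of the window $(i,j]$ is
$$\log(1-\pi+\pi L_j)-\log(1-\pi+\pi L_i).$$
Under $p_2$, Ville's inequality shows that a $k$-revealing window exists with probability at most $e^{-k}/(1-\pi)$. Retained documents thus contribute $o(1)$ to $N_k$.

Under $p_1$, a sum of $n$ consecutive values of a bounded function of the transitions deviates from its mean by $a$ with probability at most $Ce^{-ca^2/n}$ (Glynn & Ormoneit, 2002). By a union bound, with probability at least $1-1/T$,
$$\log L_j-\log L_i=\kappa(j-i)+O\bigl(\sqrt{(j-i)\log T}\bigr)\qquad\text{for all }i<j.$$
On this event $\log L_j\ge-O(\log T)$ for all $j$. Each window therefore has log-ratio
$$\kappa(j-i)+O\bigl(\sqrt{(j-i)\log T}+\log T\bigr).$$
A window that starts at a prompt is thus revealing if it is longer than $(1+o(1))k/\kappa$, and is not revealing if it is shorter than $(1-o(1))k/\kappa$.

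It follows that $N_k=(1+o(1))\pi$ without prompts, and $N_k=(1+o(1))\pi\kappa T/k$ with all prompts. In the latter case the exceptional event contributes at most $1=o(T/k)$. Both estimates survive a shift of $k$ by $O(\log T)$. Apply Theorem 1 with $s=\log T$ and $\delta=1/T$. Since $p_{\min}\ge\beta^T$, the preservation term is $o(1)$. ∎

For the first row of Table 1, suppose that each document $x$ is kept whole with probability $w(x)$. Then $q(x)\ge w(x)P(x)$. Forgetting forces $w(x)\le e^kp_2(x)/P(x)$, which tends to zero in $p_1$-probability.

### C.5. Restricted Removal

*Proof of Theorem 4.* Let $w_1(u,y)$ be the keep probability in unwanted documents, and write $a(y)=p_1(y\mid u)$. The learner is
$$q(y\mid u)=\frac{b(y)+O(u)w_1(u,y)a(y)}{1+O(u)\sum_{y'}w_1(u,y')a(y')}.\tag{7}$$
Put $\lambda=\log(1/\beta)$ and define
$$h(u)=\log(1+O(u)),\qquad r(u)=\log\frac{q(u)}{p_2(u)},\qquad D(u)=h(u)-r(u).$$
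Each token changes $h$ by $\log(P(y)/b(y))\in[-\lambda,\lambda]$. Initially $D(\emptyset)=h(\emptyset)=:h_0>0$. By (7), both $q(y\mid u)\ge b(y)e^{-h(u)}$ and $q(y\mid u)\ge w_1(u,y)P(y)$ hold. Hence
$$D(uy)-D(u)=\log\frac{P(y)}{q(y\mid u)}\le\min\Bigl\{h(uy),\ \log\frac1{w_1(u,y)}\Bigr\}.\tag{8}$$

**Lower bound.** Forgetting means $h\le k+D$ at every prefix. Fix $\delta\in(0,1)$ and a document $x$. If $\sum_t(1-w_1)>\log_2T$ along $x$, then $x$ already has the required cost. Assume otherwise.

Call a position *heavy* if $w_1\le\delta$. By (8), the other positions raise $D$ by at most $\delta^{-1}\log_2T$ in total. Set
$$k'=k+\lambda+h_0+\delta^{-1}\log_2T=O(k/\delta).$$
Let $S_j$ be $k'$ plus the sum of $h$ over the first $j$ heavy positions. By (8) and $h\le k+D$, the value of $h$ at the next heavy position is at most $S_j$. Thus $S_{j+1}\le2S_j$.

If there are $J$ heavy positions, the same reasoning gives $h(x)\le S_J\le2^Jk'$. Under $p_1$, we have $h(X)\ge\kappa T/2$ with probability $1-o(1)$. Such a document costs at least
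$$(1-\delta)J\ge(1-\delta)\bigl(\log_2(T/k)-O_\delta(1)\bigr).$$
Let $T\to\infty$ and then $\delta\to0$.

**Upper bound.** Fix a token $0\in V$ and let $g=\lceil2\beta^{-1}\log T\rceil$. Choose $C>4$ so that $(3g+1)\lambda\le k/4$.

Delete nothing until $r\ge k/2$, and then open a *gate*. Inside a gate, delete every target of an unwanted document other than $0$. The first nonzero token closes the gate, after which we again wait for $r\ge k/2$. If $g$ zeros occur first, delete all later targets of unwanted documents. In that case $r$ stays constant to the end.

Suppose a gate opens at $u$ and closes at $u^+$. Each zero raises $r$ by at most $\lambda$. By (7), the closing token $y$, read at $u'$, has
$$q(y\mid u')\le b(y)e^{\lambda-h(u')},\qquad h(u')\ge h(u)-g\lambda.$$
Consequently,
$$r(u^+)\le-D(u)+(2g+1)\lambda,\qquad D(u^+)\ge2D(u)+r(u)-(3g+1)\lambda\ge2D(u)+k/4.$$
Between gates $D$ is constant. By induction, $D\ge0$ at every opening, and $r\le k/4$ at every closing. Each gate therefore opens with $r\le k/2+\lambda$, and $r\le k/2+(g+1)\lambda\le k$ throughout.

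At the opening of gate $j+1$,
$$(2^j-1)k/4\le D\le h\le h_0+\lambda T.$$
So there are at most $\log_2(T/k)+O(1)$ gates. Each costs an unwanted document at most $1+T(1-\beta)^g\le1+1/T$ deletions in expectation.

Finally, a document from $p_2$ opens a gate with probability at most $e^{-k/2}$, by Ville's inequality. If it opens none, its probability is unchanged. By (8), $\log(P(x)/q(x))=O(T^2)$ always. Retained loss thus rises by $O(T^2e^{-k/2})=o(1)$. ∎

### C.6. Finite Context

*Proof of Theorem 5.*

**Lower bound.** Let $n=\ell+1+\lceil\sqrt\ell\rceil$. Draw a cyclic word $x\in V^{\mathbb Z_n}$ with probability
$$\frac{\prod_iM_1(x_i,x_{i+1})}{\operatorname{tr}M_1^n}.$$
A given window of $\ell+1$ positions equals $(z_0,\dots,z_\ell)$ with probability
$$\frac{M_1^{\,n-\ell}(z_\ell,z_0)}{\operatorname{tr}M_1^n}\prod_{i<\ell}M_1(z_i,z_{i+1})=(1+o(1))\,p_1(z),\tag{9}$$
uniformly in $z$.

Write the $n$ windows as pairs $(u_i,y_i)$, and let
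$$S=\sum_i\log\frac{P(y_i\mid u_i)}{p_2(y_i\mid u_i)}.$$
We claim that $S/n\to\kappa$ in probability. With $p_1$ in place of $P$, this follows from (9) and the ergodic theorem, since one window contains all but $O(\sqrt\ell)$ of the transitions. The replacement changes $S/n$ in mean absolute value by at most $(1+o(1))\,\mathbb E_{p_1}|\log(P(y\mid u)/p_1(y\mid u))|$. This tends to zero, because the integrand is bounded and the posterior probability of $p_1$ tends to $1$.

Now repeat $x$ periodically. A leakage rate of at most $r$ forces $\prod_iq(y_i\mid u_i)/p_2(y_i\mid u_i)\le e^{rn}$. By (1),
$$\prod_iw(u_i,y_i)\le e^{rn-S}\to0\quad\text{in probability.}$$
As in (4), $\mathbb E\sum_i(1-w(u_i,y_i))\ge1-o(1)$. By (9), $\mathbb E_{p_1}[1-w]\ge(1-o(1))/\ell$. The bound follows from $P\ge\pi p_1$.

**Marked words.** For the upper bound, take $\ell$ large and set
$$t=\lceil4\beta^{-1}\log\ell\rceil,\qquad W=\ell|V|^t,\qquad g=\lceil\beta^{-1}\log(\ell^4W)\rceil,\qquad m=\ell-g.$$
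Then $W$ is polynomial in $\ell$, and $g=O(\log\ell)$.

Call $x\in V^m$ *low* if $p_1(x)/p_2(x)\le e^{-\sqrt\ell}$, *high* if this ratio is at least $1$, and *middle* otherwise. Sliding a word by one position changes the ratio by a factor of at most $\beta^{-4}$. A low word and a high word are therefore never consecutive. By (6), both $p_2(\text{not low})$ and $p_1(\text{middle})$ are $e^{-\Omega(\ell)}$.

Fix a total order on $V^t$. *Mark* every middle word, and every high word whose first $t$-gram is least among its $t$-grams. Under $p_1$, some two $t$-grams of a word coincide with probability at most $\ell^2(1-\beta)^t\le\ell^{-2}$. If all are distinct, a random order makes the first one least with probability $1/(m-t+1)$. Some order therefore satisfies
$$P(\text{marked})\le(1+o(1))\pi/\ell.$$

Any $W$ consecutive high words include a marked one. Indeed, an unmarked high word is followed within $\ell$ positions by a strictly smaller $t$-gram, and such a descent can occur at most $|V|^t-1$ times in succession.

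**The rule.** Fix a token $0\in V$. Call a context *tagged* if it contains $0^g$, and *settled* if its last $\lfloor\ell/2\rfloor$ tokens contain $0^g$. Define $q^\circ(\cdot\mid u)$ as follows.

(a) If $u$ is settled, use $p_2(\cdot\mid u)$. If $u$ is tagged but not settled, output $0$.

(b) If $u$ is untagged and ends in $x0^j$, with $x$ marked and $0\le j<g$, output $0$.

(c) Otherwise use $P(\cdot\mid u)$.

Under either source, case (a) has probability at most $\ell(1-\beta)^g\le1/(\ell^3W)$. Case (b) deletes a target only if it is the first nonzero token after a marked word. By stationarity, this has probability at most $P(\text{marked})$. The deletion fraction is thus at most $(1+o(1))\pi/\ell$.

**Leakage.** Follow a continuation of positive $q^\circ$-probability. Each step contributes a factor of at most $1/\beta$ to $q^\circ/p_2$.

After the first settled context, all contexts are tagged. When the latest $0^g$ leaves the recent half, zeros are forced, and a new $0^g$ is complete before the old one leaves the context. Forced runs have length at most $g$. They are separated by at least $\lfloor\ell/2\rfloor-g$ steps of ratio $1$.

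Before the first settled context, there are at most $g$ initial tagged steps and then a single stretch of untagged contexts. This is because a newly created tag is always settled. If a context in that stretch ends in a marked word, a settled context follows within $g$ steps.

Hence, outside the first and last $g$ steps of the stretch, case (c) applies and the last $m$ tokens form an unmarked word. These words are either all high or all low. If they are high, there are fewer than $W$ of them. If they are low, the full context has posterior odds at most $\frac{\pi}{1-\pi}\beta^{-g-2}e^{-\sqrt\ell}$, so each step has ratio at most $1+1/\ell$.

Altogether, for all $u$ and $v$,
$$q^\circ(v\mid u)\le C_0e^{r_0|v|}p_2(v\mid u),\qquad 0\le\log C_0=O(W),\quad r_0=O(\log\ell/\ell).\tag{10}$$

**Preservation.** Let $q(\cdot\mid u)=(1-\eta)q^\circ(\cdot\mid u)+\eta P(\cdot\mid u)$ with $\eta=\beta/(\ell C_0)$. This does not increase the deletion fraction. Expand $q(v\mid u)$ over the set of positions that use $P$, and apply (10) to the blocks between them:
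$$\frac{q(v\mid u)}{p_2(v\mid u)}\le C_0e^{r_0|v|}\Bigl(1+\frac{\eta C_0}\beta\Bigr)^{|v|}\le C_0e^{(r_0+1/\ell)|v|}.$$
The leakage rate is therefore $O(\log\ell/\ell)$.

Finally, $q$ differs from $P$ only in cases (a) and (b), whose total $p_2$-probability is at most $1/(\ell^3W)+ge^{-\Omega(\ell)}$. In those cases the loss rises by at most $\log(1/\eta)=O(W)$. Retained loss thus rises by $O(\ell^{-3})$ per token. ∎
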